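\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}

\title[The spectral threshold for mean exit times]{Concentration of mean exit times under a fixed lower Ricci bound: the sharp spectral threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bessa, Gimeno and Palmer showed that the mean exit time from an embedded $\delta$-tube around a closed minimal hypersurface of a closed $n$-manifold with $\Ric\geq n-1$ diverges with the dimension. We relax the curvature hypothesis to $\Ric\geq\rho$, with $\rho\in\R$ and $\delta>0$ independent of $n$, and determine how large the first eigenvalue of the manifold must be to force divergence at every point of the hypersurface. Up to a factor $1+o(1)$, the threshold is an explicit multiple of $(\log n)^2$ if $\rho>0$, it is $\delta^{-2}(\pi^2n/64)^{2/3}$ if $\rho=0$, and it is $|\rho|n/4$ if $\rho<0$.

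At any larger fixed multiple of the threshold we find the optimal exponential rate of divergence. At any smaller one we construct tubes around totally geodesic hypersurfaces which contain almost all the volume, but which a Brownian particle started at a suitable point of the hypersurface leaves in bounded mean time. We obtain the corresponding results for all exit moments. When $\rho\geq0$, each moment has a different threshold.
\end{abstract}
\maketitle

\section{Introduction}

Let $M$ be a closed connected Riemannian $n$-manifold and let $\{X_t\}$ be the Brownian motion on $M$, with generator $\Delta$. For an open set $\Omega\subset M$, let
$$\tau=\inf\{t>0\colon X_t\notin\Omega\}\in[0,\infty].$$
The function $x\mapsto\EE_x[\tau]$ is the mean exit time of $\Omega$, and $x\mapsto\EE_x[\tau^k]$ is its $k^{\rm th}$ exit moment. In this article $\Omega$ is the tube
$$T_\delta(\Sigma)=\{x\in M\colon s(x)<\delta\},\qquad s(x)={\rm dist}_M(x,\Sigma),$$
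around a closed embedded minimal hypersurface $\Sigma$, and we write $w_k(x)=\EE_x[\tau^k]$.

In high dimensions almost all the volume of the sphere lies close to an equator, see \cite{MS}. Guided by this fact, Bessa, Gimeno and Palmer \cite[Theorem 1.2 and Corollary 1.3]{BGP} proved the following. If $\Ric_M\geq n-1$, and $\delta$ is smaller than $\pi/2$ and than the minimal focal distance $C(\Sigma)$, then the moments $w_k$ dominate those of an equatorial tube of $\Sp^n$, and so tend to infinity with $n$. Gimeno and Palmer \cite{GP} used this to deduce concentration of volume around minimal hypersurfaces of spheres. Gimeno and Torres-Valverde \cite{GT} extended the divergence to minimal submanifolds of spheres of any fixed codimension. For other exit time estimates in tubes, see \cite{Th}.

In \cite{BGP,GP,GT} the Ricci curvature grows with the dimension, and this produces a strong drift towards $\Sigma$. Concentration of measure needs much less. By a theorem of Gromov and Milman \cite{GM}, it occurs as soon as the first non-zero eigenvalue $\lambda_1(M)$ tends to infinity, and $\Ric_M\geq n-1$ implies $\lambda_1(M)\geq n$ by Lichnerowicz's theorem. We therefore ask whether the exit times still concentrate when the lower Ricci bound stays fixed and only $\lambda_1(M)$ grows. The answer depends on the speed of this growth, and we shall find the critical speed, including its constant.

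We need some notation. Fix $\rho\in\R$ and $\delta>0$, and consider the operator
$$L=\frac{d^2}{dr^2}-\rho\, r\frac{d}{dr}\quad\text{on }(-\delta,\delta).$$
Let $\mu=\mu(\rho,\delta)>0$ be the first Dirichlet eigenvalue of $-L$. Let $\{u_k\}$ be its Poisson hierarchy, that is, $u_0=1$ and, for $k\geq1$,
\begin{equation}\label{hierarchy}
\left\{\begin{array}{rl}
Lu_k+k\,u_{k-1}=0&\text{in }(-\delta,\delta),\\
u_k=0&\text{at }\pm\delta.
\end{array}\right.
\end{equation}
For $\rho=0$ these are the exit moments of a Euclidean slab, with $u_1(0)=\delta^2/2$ and $\mu=\pi^2/(4\delta^2)$. Finally, for $z>0$ define the non-decreasing function
\begin{equation}\label{trho}
t_\rho(z)=\frac1{2\rho}\log\Big(1+\frac{\rho z}{4}\Big),\qquad t_0(z)=\frac z8,
\end{equation}
with the conventions $t_\rho(z)=\infty$ if $1+\rho z/4\leq0$, and $e^{-\infty}=0$.

Our results may be described as follows. Suppose that $\Ric_M\geq\rho$ and that $\lambda_1(M)\geq\lambda$ is large. A Brownian particle reaches equilibrium by a time close to $t=t_\rho(n/\lambda)$. Until then only the curvature holds it near $\Sigma$, and it stays in the tube with probability at least about $e^{-\mu t}$. If it does stay, it is then trapped for a time at least about $e^{2\delta\sqrt\lambda}$. The first theorem makes this precise. It needs no hypothesis on $C(\Sigma)$.

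\begin{theorem}\label{thmlower}
Given $\rho\in\R$, $\delta>0$, an integer $k\geq1$ and $\eps\in(0,1)$, there is a constant $C_0=C_0(\rho,\delta,k,\eps)$ with the following property. Let $M$ be a closed connected $n$-manifold with $\Ric_M\geq\rho$ and $\lambda_1(M)\geq\lambda\geq C_0$, and let $\Sigma\subset M$ be a closed embedded minimal hypersurface. Then:
\begin{itemize}
\item[i)] $\vol(T_\delta(\Sigma))\geq\big(1-e^{-(1-\eps)2\delta\sqrt\lambda}\big)\vol(M)$.
\item[ii)] At every point $x$ with $s(x)\leq(1-\eps)\delta$ we have $w_k(x)\geq u_k(s(x))$ and
\begin{equation}\label{lower}
w_k(x)\geq\exp\Big((1-\eps)\,2k\delta\sqrt\lambda-\mu\,t_\rho\big((1+\eps)n/\lambda\big)\Big).
\end{equation}
\end{itemize}
\end{theorem}

The second theorem shows that neither term in the exponent can be improved, even for totally geodesic hypersurfaces whose tubes are embedded as in \cite{BGP}.

\begin{theorem}\label{thmexamples}
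Given $\rho\in\R$, $\delta>0$, an integer $k\geq1$ and $\eps\in(0,1)$, there is a constant $C_0=C_0(\rho,\delta,k,\eps)$ with the following property. Whenever $C_0\leq\lambda\leq n^2/C_0$, the manifold $M=\Sp^3\times\Sp^3\times\Sp^{n-6}$ has a smooth metric with $\Ric_M\geq\rho$ and $\lambda_1(M)\geq\lambda$, a closed embedded totally geodesic hypersurface $\Sigma$ with $C(\Sigma)\geq2\delta$, and a point $x\in\Sigma$ such that, for $1\leq j\leq k$,
\begin{equation}\label{upper}
w_j(x)\leq u_j(0)+\eps+\exp\Big((1+\eps)\,2j\delta\sqrt\lambda-(1-\eps)\,\mu\,t_\rho\big((1-\eps)n/\lambda\big)\Big).
\end{equation}
\end{theorem}

Let $\mathcal W_k(n,\lambda)$ be the infimum of $w_k(x)$ over all closed connected $n$-manifolds with $\Ric_M\geq\rho$ and $\lambda_1(M)\geq\lambda$, all closed embedded minimal hypersurfaces $\Sigma$, and all $x\in\Sigma$. Balancing the two terms in the exponent gives the threshold.

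\begin{cor}\label{corthreshold}
Fix $\rho\in\R$, $\delta>0$, $k\geq1$ and $c>0$. Put $\lambda^{(n)}=c\,\Lambda_k(n)$, where
$$\Lambda_k(n)=\begin{cases}
\Big(\dfrac{\mu\log n}{4k\rho\delta}\Big)^2&\text{if }\rho>0,\\[3mm]
\dfrac1{\delta^2}\Big(\dfrac{\pi^2n}{64k}\Big)^{2/3}&\text{if }\rho=0,\\[3mm]
\dfrac{|\rho|\,n}{4}&\text{if }\rho<0.
\end{cases}$$
\begin{itemize}
\item[i)] If $c<1$, then $\lim_{n\to\infty}\mathcal W_k(n,\lambda^{(n)})=u_k(0)<\infty$.
\item[ii)] If $c>1$, then $\mathcal W_k(n,\lambda^{(n)})\to\infty$, and
$$\lim_{n\to\infty}\frac{\log\mathcal W_k(n,\lambda^{(n)})}{2k\delta\sqrt{\lambda^{(n)}}}=
\begin{cases}1-c^{-1/2}&\text{if }\rho>0,\\1-c^{-3/2}&\text{if }\rho=0,\\1&\text{if }\rho<0.\end{cases}$$
\end{itemize}
\end{cor}

The bound $w_k\geq u_k(0)$ on $\Sigma$ follows from the curvature hypothesis alone, see Lemma \ref{lemcomparison}. Thus, below the threshold, the spectral gap gives no asymptotic gain at all. We single out two consequences. The first says how much of the hypothesis $\Ric_M\geq n-1$ must be kept alongside $\lambda_1(M)\geq n$. The second shows that the exit moments, which all diverge together in \cite{BGP}, need not do so in general.

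\begin{cor}\label{corconsequences}
Fix $\delta>0$.
\begin{itemize}
\item[i)] Let $K<4$. On closed connected $n$-manifolds with $\lambda_1\geq n$ and $\Ric\geq-K$, we have $w_1\geq e^{(2-o(1))\delta\sqrt n}$ at all points of all closed embedded minimal hypersurfaces. For each $K>4$ there is a sequence of such manifolds, hypersurfaces and points, with $n\to\infty$, along which $w_1$ is bounded.
\item[ii)] For every $k\geq1$ and all large $n$ there are closed $n$-manifolds $M_n$ with $\Ric\geq0$, totally geodesic hypersurfaces $\Sigma_n$ and points $x_n\in\Sigma_n$ such that
$$\frac{\vol(T_\delta(\Sigma_n))}{\vol(M_n)}\to1,\qquad w_{k+1}(x_n)\to\infty,$$
while $w_1(x_n),\dots,w_k(x_n)$ converge to the exit moments at the centre of a Euclidean slab of width $2\delta$.
\end{itemize}
\end{cor}

\begin{remark}
Like the comparison theorem of \cite{BGP}, our lower bounds hold for every starting point on $\Sigma$. This is what creates a threshold. The \emph{supremum} of $w_1$ over the tube is at least the inverse of the first Dirichlet eigenvalue, so by Lemma \ref{lemvolume} it diverges whenever $\lambda_1(M)\to\infty$. Note also that under $\Ric_M\geq n-1$ the bound of \cite{BGP} is exponential in $n$, and so is larger than the one in Corollary \ref{corconsequences}. By Theorem \ref{thmexamples}, this loss is unavoidable under our weaker hypotheses.
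\end{remark}

\section{Tubes around minimal hypersurfaces}\label{tubes}

In this section and the next, $M$ is closed and connected, $\Ric_M\geq\rho$, and $\Sigma$ is a closed embedded minimal hypersurface. Integrals, norms and heat kernels refer to the normalized volume $m=\vol/\vol(M)$. Recall that $C(\Sigma)$ is the largest length up to which all geodesics normal to $\Sigma$ realize the distance to $\Sigma$.

Put $\Omega=T_\delta(\Sigma)$. The Dirichlet Laplacian of $\Omega$ has form domain $H_0^1(\Omega)$ and discrete spectrum. We denote by $\nu\geq0$ its lowest eigenvalue, by $Q_t$ its heat semigroup and by $p_t^\Omega$ the kernel of $Q_t$. No regularity of $\partial\Omega$ is needed, and $\Omega=M$ is allowed. We have $\PP_x(\tau>t)=Q_t1(x)$ and, by the Markov property,
\begin{equation}\label{recursion}
w_k=k\int_0^\infty Q_tw_{k-1}\,dt,\qquad w_0=1.
\end{equation}

Let $\phi$ be the first Dirichlet eigenfunction of $L$, with $\phi(0)=1$. The functions $\phi$ and $u_k$ are even and positive in $(-\delta,\delta)$. Since $Lf=e^{\rho r^2/2}(e^{-\rho r^2/2}f')'$, they are non-increasing in $[0,\delta]$. The next lemma is the transplantation argument of \cite{BGP}, in weak form and with a model that does not depend on $n$.

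\begin{lemma}\label{lemcomparison}
For all $x\in\Omega$, $t>0$ and $k\geq1$,
\begin{equation}\label{survival}
\PP_x(\tau>t)\geq e^{-\mu t}\phi(s(x)),\qquad w_k(x)\geq u_k(s(x)).
\end{equation}
Moreover, $\int_\Omega|\nabla(\phi\circ s)|^2\leq\mu\int_\Omega(\phi\circ s)^2$.
\end{lemma}

\begin{proof}
Along a minimizing normal geodesic, $H=\Delta s$ satisfies $H(0^+)=0$ by minimality, and $H'\leq-\rho$ by the Riccati equation, see \cite{Gray}. Hence $\Delta s\leq-\rho s$ away from $\Sigma$ and its cut locus. As $s$ is locally semiconcave in $M\setminus\Sigma$, this inequality holds there in the sense of distributions.

Let $f$ be $\phi$ or $u_k$. Then $f\circ s\in H^1_0(\Omega)$, and $f\circ s$ is smooth near $\Sigma$ because $f$ is even. Since $f'\leq0$ in $[0,\delta]$,
$$\Delta(f\circ s)\geq(Lf)\circ s\quad\text{weakly in }\Omega.$$
Taking $f=\phi$ and testing against $\phi\circ s$ gives the last assertion. Testing against the non-negative function $p^\Omega_t(x,\cdot)\in H^1_0(\Omega)$ gives
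$$\frac d{dt}Q_t(f\circ s)(x)\geq Q_t\big((Lf)\circ s\big)(x).$$
For $f=\phi$ we obtain $Q_t1\geq Q_t(\phi\circ s)\geq e^{-\mu t}\phi\circ s$. For $f=u_k$, induction on $k$ and \eqref{recursion} give
$$u_k(s(x))\leq Q_t(u_k\circ s)(x)+k\int_0^tQ_r(u_{k-1}\circ s)(x)\,dr\leq u_k(0)\,\PP_x(\tau>t)+w_k(x).$$
If $w_k(x)<\infty$, we conclude by letting $t\to\infty$. Otherwise there is nothing to prove.
\end{proof}

The spectral gap now yields concentration of volume. This is the phenomenon of \cite{GM}. The exponent $2\sqrt\lambda$ comes from the familiar exponential test functions, as in \cite{Br}.

\begin{lemma}\label{lemvolume}
Let $\eps\in(0,1)$. If $\lambda_1(M)\geq\lambda$ and $\lambda$ is large enough in terms of $\rho,\delta,\eps$, then both $1-m(\Omega)$ and $\nu$ are at most $e^{-(1-\eps)2\delta\sqrt\lambda}$.
\end{lemma}

\begin{proof}
If $f\in H^1(M)$ vanishes on a set $A$, then $(\int f)^2\leq(1-m(A))\int f^2$, and the Poincar\'e inequality gives
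\begin{equation}\label{vanishing}
\int|\nabla f|^2\geq\lambda\,m(A)\int f^2.
\end{equation}
Put $r=\eps\delta/4$. By \eqref{vanishing} and the last assertion of Lemma \ref{lemcomparison} for the radius $r$, we have $\lambda\big(1-m(T_r(\Sigma))\big)\leq\mu(\rho,r)$. Hence $m(T_r(\Sigma))\geq(1-\eps/8)^2>1/2$ for large $\lambda$.

Let $b=(1-\eps/4)\sqrt\lambda$ and $f=e^{b(s-r)_+}-1$. This function vanishes on $T_r(\Sigma)$ and satisfies $|\nabla f|\leq b(f+1)$. By \eqref{vanishing},
$$(1-\eps/8)\|f\|_2\leq(1-\eps/4)(\|f\|_2+1),$$
so $\|f+1\|_2\leq9/\eps$. Chebyshev's inequality gives
$$m(\{s\geq\delta-r\})\leq81\eps^{-2}e^{-2b(\delta-2r)}\leq81\eps^{-2}e^{-(1-3\eps/4)2\delta\sqrt\lambda}.$$
This bounds $1-m(\Omega)$. The test function $\min\{1,(\delta-s)_+/r\}$, which equals $1$ on $T_r(\Sigma)$, shows that $\nu\leq2r^{-2}m(\{s\geq\delta-r\})$. Both assertions follow for large $\lambda$.
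\end{proof}

\section{Proof of Theorem \ref{thmlower}}

We first show that the heat kernel $p_t$ of $M$ is bounded in some $L^q$, independently of the dimension, shortly after the time $t_\rho(n/\lambda)$. For $\rho=0$ this time is $n/(8\lambda)$. The same constant appears, with the Dirichlet eigenvalue, in the bounds for exit times from Euclidean domains of Vogt \cite{Vo} and of Ba\~nuelos, Mariano and Wang \cite{BMW}. The related problem of bounding the mixing \emph{window} by means of the spectral gap is treated by Salez \cite{Sa}.

\begin{prop}\label{propLq}
Let $\lambda_1(M)\geq\lambda>0$ and $1<q\leq2$. If $t=t_\rho(q^3n/\lambda)$ is finite, then
$$\int_Mp_t(x,\cdot)^q\,dm\leq\frac q{q-1}\qquad\text{for all }x\in M.$$
\end{prop}

\begin{proof}
We use an inequality of Li--Yau type, see \cite{LY} for $\rho=0$ and \cite{LX,Qi} for this form. We include its short proof, which works for all $\rho\in\R$. For $t>0$ define the positive functions
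$$\Phi(t)=\frac{n\rho}{e^{2\rho t}-1},\qquad S(t)=\frac{\sinh(\rho t)}{\rho},\qquad\alpha(t)=\frac4{nS(t)^2}\int_0^tS^2\Phi,$$
where $\Phi=n/(2t)$ and $S=t$ if $\rho=0$. With $\omega=2S'/S=4\Phi/n+2\rho$, they satisfy
$$\alpha'+\omega\alpha=\frac{4\Phi}n,\qquad\frac{2\Phi^2}n-\Phi'=\omega\Phi.$$
Let $p$ be a smooth positive solution of the heat equation on $M\times[0,\infty)$. Put $f=\log p$, $F=|\nabla f|^2-\alpha f_t-\Phi$ and $\Box=\partial_t-\Delta-2\langle\nabla f,\nabla\,\cdot\,\rangle$. Then $\Box f_t=0$, and Bochner's formula gives
$$\Box|\nabla f|^2\leq-\frac2n(\Delta f)^2-2\rho|\nabla f|^2\leq\frac{4\Phi}n\Delta f+\frac{2\Phi^2}n-2\rho|\nabla f|^2.$$
Since $\Delta f=f_t-|\nabla f|^2$, we get $\Box F\leq-\omega F$, that is, $\Box(S^2F)\leq0$. As $S^2F\to0$ uniformly when $t\to0$, the maximum principle gives
\begin{equation}\label{LiYau}
|\nabla f|^2-\alpha f_t\leq\Phi.
\end{equation}
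Applying this to $p_{t+h}(x,\cdot)$ and letting $h\to0$, we obtain \eqref{LiYau} for $p=p_t(x,\cdot)$.

Now take $t=t_\rho(q^3n/\lambda)$, so that $\Phi(t)=4\lambda/q^3$. Multiply \eqref{LiYau} by $p^q$ and integrate. Since $\int p^qf_t=-(q-1)\int p^{q-2}|\nabla p|^2\leq0$, we find
$$\int|\nabla p^{q/2}|^2=\frac{q^2}4\int p^q|\nabla f|^2\leq\frac\lambda q\int p^q.$$
By Jensen's inequality $\int p^{q/2}\leq1$. Hence, by the Poincar\'e inequality, the left side is at least $\lambda(\int p^q-1)$. The proposition follows.
\end{proof}

We can now prove the theorem. Assertion i) and the inequality $w_k\geq u_k\circ s$ are contained in Lemmas \ref{lemvolume} and \ref{lemcomparison}, so it remains to prove \eqref{lower}. Below, ``large'' means large in terms of $\rho,\delta,k,\eps$. Put
$$q=(1+\eps)^{1/3},\qquad t=t_\rho\big((1+\eps)n/\lambda\big),$$
and let $s(x)\leq(1-\eps)\delta$. If $\mu t\geq2k\delta\sqrt\lambda$, the right side of \eqref{lower} is at most $e^{-2\eps k\delta\sqrt\lambda}$. For large $\lambda$ this is less than $u_k((1-\eps)\delta)\leq w_k(x)$. We may therefore assume
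\begin{equation}\label{tsmall}
\mu t<2k\delta\sqrt\lambda.
\end{equation}

We show that, after time $t+1$, the law of $\tau$ is exponential up to a very small error. For the use of a spectral gap to this end in Markov chains, see \cite{AB}. Let $g$ be equal to $p^\Omega_t(x,\cdot)$ where this function is at most $e^\lambda$, and to zero elsewhere. Since $p_t^\Omega\leq p_t$, Proposition \ref{propLq} gives
$$\|p^\Omega_t(x,\cdot)-g\|_1\leq\frac q{q-1}e^{-(q-1)\lambda},\qquad\|g\|_2\leq e^{\lambda/2}.$$
As $H^1_0(\Omega)\subset H^1(M)$, the min-max principle shows that the second Dirichlet eigenvalue of $\Omega$, counted with multiplicity, is at least $\lambda_1(M)\geq\lambda$. Let $\psi$ be a first eigenfunction with $\|\psi\|_2=1$, and put $A=\langle g,\psi\rangle\langle\psi,1\rangle$. The eigenfunction expansion gives $|\langle g,Q_r1\rangle-Ae^{-\nu r}|\leq e^{-\lambda r}\|g\|_2$. Since $\PP_x(\tau>t+r)=\langle p^\Omega_t(x,\cdot),Q_r1\rangle$ and $0\leq Q_r1\leq1$, we obtain, for all $r\geq1$,
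\begin{equation}\label{exponential}
\big|\PP_x(\tau>t+r)-Ae^{-\nu r}\big|\leq E:=\frac q{q-1}e^{-(q-1)\lambda}+e^{-\lambda/2}.
\end{equation}

Put $\pi_0=\phi((1-\eps)\delta)\,e^{-\mu(t+1)}$. By \eqref{tsmall}, $E\leq\pi_0/10$ for large $\lambda$. Taking $r=1$ in \eqref{exponential} and using \eqref{survival}, we get $A\geq9\pi_0/10$. Next take $r=e^{(1-\eps/2)2\delta\sqrt\lambda}$. By Lemma \ref{lemvolume}, applied with $\eps/2$, we have $\nu r\leq1$. Hence
$$\PP_x(\tau>r)\geq\PP_x(\tau>t+r)\geq\frac Ae-E\geq\frac{\pi_0}5.$$
Therefore
$$w_k(x)\geq r^k\,\PP_x(\tau>r)\geq\frac{\phi((1-\eps)\delta)}{5e^{\mu}}\exp\Big((1-\eps/2)\,2k\delta\sqrt\lambda-\mu t\Big),$$
which implies \eqref{lower} for large $\lambda$. \qed

\section{Proof of Theorem \ref{thmexamples}}

Our manifolds are close to a long rectangle with coordinates $(\sigma,y)$ and a weight $e^{-V}$, and $\Sigma$ lies over the line $\sigma=0$. Almost all the mass is near the origin, where $V$ is close to $a|\sigma|+ay$ with $a\approx2\sqrt\lambda$. This region determines the spectral gap and the depth of the trap. For larger $y$ the term $a|\sigma|$ is absent, so a particle started at the far end is likely to leave the tube before it reaches the trap.

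We begin by passing from a weighted rectangle to a closed manifold. The use of small spherical fibres to realize a weight is well known, see \cite{Lo}. We add two thin factors to remove the boundary. Fix a smooth convex function $\xi\colon\R\to[0,\infty)$ with $\xi=0$ on $(-\infty,0]$ and $\xi(1)=1$. For an interval $I=[r_-,r_+]$ and $\theta>0$, let
$$B_I=\{(r,z)\in\R\times\R^3\colon G(r,z)=1\},\quad G=\frac{|z|^2}{\theta^2}+\xi\Big(\frac{r-r_+}\theta\Big)+\xi\Big(\frac{r_--r}\theta\Big).$$
This is a smooth convex hypersurface diffeomorphic to $\Sp^3$. It consists of the cylinder $I\times\Sp^2(\theta)$ and two caps of size $\theta$.

Let $R=I_1\times I_2$ be a rectangle and let $V$ be smooth near $R$. Denote by $\sigma$ and $y$ the axial coordinates of $B_{I_1}$ and $B_{I_2}$. For small $\theta$ we regard $V(\sigma,y)$ as a function on $B=B_{I_1}\times B_{I_2}$, and we consider
\begin{equation}\label{metric}
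M=B\times\Sp^N,\qquad g_M=g_B+\eta^2e^{-2V/N}g_{\Sp^N}.
\end{equation}
Let $\lambda_1(R,V)$ be the first non-zero Neumann eigenvalue of $R$ with the weight $e^{-V}$.

\begin{prop}\label{proprealization}
Let $N\geq2$, let $\lambda<\lambda_1(R,V)$, and suppose that near $R$
\begin{equation}\label{CD}
\Hess V-\frac1N\,dV\otimes dV\geq\rho\,(d\sigma^2+dy^2).
\end{equation}
Then $\theta,\eta>0$ can be chosen so that \eqref{metric} satisfies $\Ric_M\geq\rho$ and $\lambda_1(M)\geq\lambda$.
\end{prop}

\begin{proof}
On $B_I$ we have $|\nabla G|\leq(2+\xi'(1))/\theta$ and $\Hess G\geq2|dz|^2/\theta^2$. So the second fundamental form satisfies $\II\geq(c_1/\theta)|dz|^2$, with $c_1>0$ depending only on $\xi$. Every tangent space contains a plane on which $dr=0$. Hence at least two principal curvatures are at least $c_1/\theta$, and the third is non-negative. The Gauss equation then gives $\Ric_{B_I}\geq(c_1/\theta)\II$.

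Let $e=(e_1,e_2)$ be tangent to $B$, put $\bar e=(d\sigma(e),dy(e))$, and let $D$ bound $|dV|$ near $R$. Then
$$\Hess_BV(e,e)\geq\Hess V(\bar e,\bar e)-D\big(\II(e_1,e_1)+\II(e_2,e_2)\big).$$
By \eqref{CD}, for small $\theta$,
$$\Big(\Ric_B+\Hess_BV-\frac{dV\otimes dV}N\Big)(e,e)\geq\rho|\bar e|^2+\Big(\frac{c_1}\theta-D\Big)\frac{c_1}\theta\big(|e|^2-|\bar e|^2\big)\geq\rho|e|^2.$$
By the formulas for warped products, the left side is $\Ric_M(e,e)$, and the mixed components of $\Ric_M$ vanish. With $h=e^{-V/N}$, the Ricci curvature of a unit vector tangent to $\Sp^N$ is
$$\frac{N-1}{\eta^2h^2}-\frac{\Delta_Bh}h-(N-1)\frac{|\nabla h|^2}{h^2}.$$
This is at least $\rho$ for a sufficiently small $\eta=\eta(\theta)\leq\theta$. Thus $\Ric_M\geq\rho$.

Now let $\theta\to0$, keeping $R$, $V$ and $N$ fixed. The map $(\sigma,y)$, followed by the nearest point projection onto $R$, changes distances by $O(\theta)$. The caps carry a fraction $O(\theta)$ of the volume, and the remaining volume projects to a multiple of $e^{-V}d\sigma\,dy$. So $M$, with its normalized volume, converges in the measured Gromov--Hausdorff sense to the Euclidean rectangle $R$ with the normalized measure $e^{-V}d\sigma\,dy$. By \cite[Theorem 7.9]{CC}, under such convergence of closed manifolds of fixed dimension, with uniformly bounded diameter and a uniform lower Ricci bound, each eigenvalue converges to the corresponding eigenvalue of the limit. Hence $\lambda_1(M)\to\lambda_1(R,V)>\lambda$.
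\end{proof}

\subsection{The weight}
Let $\gamma>0$ be a small number, depending only on $\rho,\delta,k,\eps$, which will be fixed in \S\ref{moments}. We assume from the start that $17\sqrt\gamma\leq1/2$, $\gamma\delta\leq1$ and $3k\gamma\leq1$. Define $a>0$ and further parameters by
$$\lambda=(1-17\sqrt\gamma)\frac{a^2}4,\quad N=n-6,\quad N_1=\gamma N,\quad N_2=(1-\gamma)N,\quad y_0=\frac{2\delta}\gamma.$$
The constant $C_0$ is chosen after $\gamma$. Since $C_0\leq\lambda\leq n^2/C_0$, we may and do assume that \emph{$a$ is as large and $a/n$ is as small as we wish}, in terms of $\rho,\delta,k,\eps,\gamma$. The symbol $o(1)$ refers to this limit.

Let $v$ be the maximal solution of
$$v'=\Big(\rho+\frac{v^2}{N_2}\Big)_+,\qquad v(0)=a,$$
defined for $y<y_{\max}$, and put
$$U(y)=\int_0^yv,\qquad J(y)=\int_0^y\frac1v,\qquad t_*=t_\rho\Big(\frac{4N_2}{a^2}\Big).$$
If $\rho+a^2/N_2\leq0$, then $v\equiv a$, $y_{\max}=\infty$ and $t_*=\infty$. Otherwise $v$ is smooth near $[0,y_{\max})$ and increases to infinity, and
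$$\lim_{y\to y_{\max}}J(y)=\int_a^\infty\frac{dv}{v(\rho+v^2/N_2)}=t_*.$$
So $J(y)\to t_*$ as $y\to y_{\max}$ in both cases. From $0\leq(v/a)'\leq|\rho|/a+(a/N_2)(v/a)^2$ we see that $y_{\max}>3y_0$ and
\begin{equation}\label{vconstant}
v=(1+o(1))\,a\quad\text{uniformly on }[0,3y_0].
\end{equation}
Choose $Y\in[3y_0,y_{\max})$ such that
\begin{equation}\label{choiceY}
J(Y)\geq\min\{t_*,n\}-1,
\end{equation}
and let $R=[-2\delta,2\delta]\times[0,Y]$.

Let $\beta$ be a smooth convex function with $\beta(r)=r_+$ for $|r|\geq\gamma$, so that $0\leq\beta'\leq1$. Define
\begin{equation}\label{potential}
V(\sigma,y)=U(y)+P(\sigma)+\beta\big(Z(\sigma)-\gamma ay\big),
\end{equation}
where
$$P(\sigma)=\frac{(\rho+\gamma)\sigma^2}2,\qquad Z(\sigma)=\sqrt{\gamma^2+a^2\sigma^2}+\frac{\gamma a\sigma^2}2.$$

We check \eqref{CD}. We have $V_\sigma=P'+\beta'Z'$ and $V_y=v-\beta'\gamma a$. Thus $0<V_y\leq v$ near $R$, and
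\begin{equation}\label{Vy}
V_y\geq(1-\gamma)a\quad\text{on }R.
\end{equation}
For $|\sigma|\leq3\delta$ we have $|P'|\leq3\delta(|\rho|+1)$ and $|Z'|\leq4a$. As $n$ is large and $a/n$ is small,
$$\frac{V_\sigma^2}{N_1}\leq\frac{2(P')^2+32\beta'a^2}{N_1}\leq\gamma+\beta'\gamma a.$$
Using $\beta''\geq0$, $Z''\geq\gamma a$ and $v'\geq\rho+v^2/N_2$, we obtain
\begin{align*}
\Hess V&\geq(\rho+\gamma+\beta'\gamma a)\,d\sigma^2+v'\,dy^2\\
&\geq\rho\,(d\sigma^2+dy^2)+\frac{V_\sigma^2}{N_1}d\sigma^2+\frac{V_y^2}{N_2}dy^2.
\end{align*}
Since $N_1+N_2=N$, the Cauchy--Schwarz inequality gives \eqref{CD}.

\subsection{The spectral gap}
We claim that
\begin{equation}\label{gap}
\lambda_1(R,V)\geq(1-16\sqrt\gamma)\frac{a^2}4>\lambda.
\end{equation}
We use the following Hardy inequality. If $H'\geq b>0$ on $[0,r]$ and $f(0)=0$, then
\begin{equation}\label{Hardy}
\int_0^r(f')^2e^{-H}\geq\frac{b^2}4\int_0^rf^2e^{-H}.
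\end{equation}
Indeed, $b\int f^2e^{-H}\leq\int f^2H'e^{-H}\leq2\int ff'e^{-H}$, and one applies the Cauchy--Schwarz inequality.

Put $\ell=1/(a\sqrt\gamma)$ and $R_0=[-2\delta,2\delta]\times[0,\ell]\subset R$. On $R_0$ consider
$$V_0=ay+\Big(a|\sigma|+\frac{\gamma a\sigma^2}2+P(\sigma)\Big).$$
As $\gamma a\geq|\rho|$, the even function in brackets has derivative at least $a$ for $\sigma>0$. By \eqref{Hardy}, applied to $f-f(0)$, both factors of the product measure $e^{-V_0}d\sigma\,dy$ have spectral gap at least $a^2/4$. Hence $\lambda_1(R_0,V_0)\geq a^2/4$.

On $R_0$ we have $|U-ay|\leq\gamma$ by \eqref{vconstant}, and $|Z-a|\sigma|-\gamma a\sigma^2/2|\leq\gamma$. Also $\beta(Z)=Z$, so $|\beta(Z-\gamma ay)-Z|\leq\gamma a\ell=\sqrt\gamma$. Thus $|V-V_0|\leq3\sqrt\gamma$ on $R_0$. Comparing variances and energies for the two weights gives
$$\lambda_1(R_0,V)\geq e^{-6\sqrt\gamma}\,\frac{a^2}4\geq(1-6\sqrt\gamma)\frac{a^2}4.$$

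Let $\chi(y)=\frac\pi2\min\{y/\ell,1\}$. For $f\in H^1(R)$ put $f_1=f\cos\chi$ and $f_2=f\sin\chi$, and suppose that $\int_Rf_1e^{-V}=0$. Then
$$\int_R|\nabla f_i|^2e^{-V}\geq(1-6\sqrt\gamma)\frac{a^2}4\int_Rf_i^2e^{-V},\qquad i=1,2.$$
For $i=1$ this holds because $f_1$ is supported in $R_0$ and has mean zero. For $i=2$ it follows from \eqref{Vy} and \eqref{Hardy} on each segment $\sigma=\text{const}$, because $f_2$ vanishes at $y=0$. Now $f_1^2+f_2^2=f^2$ and
$$|\nabla f_1|^2+|\nabla f_2|^2=|\nabla f|^2+(\chi')^2f^2\leq|\nabla f|^2+\pi^2\gamma\,\frac{a^2}4f^2.$$
So the Rayleigh quotient is at least $(1-16\sqrt\gamma)a^2/4$ on a subspace of codimension one. The min-max principle gives \eqref{gap}.

\subsection{The exit moments}\label{moments}
Let $M$ be the manifold given by Proposition \ref{proprealization}. It has dimension $N+6=n$, and satisfies $\Ric_M\geq\rho$ and $\lambda_1(M)\geq\lambda$. As $V$ is even in $\sigma$, the hypersurface $\Sigma=\{\sigma=0\}$ is the fixed point set of an isometry, so it is totally geodesic. The function $\sigma$ is $1$-Lipschitz on $M$, and on $\{|\sigma|\leq2\delta\}$ the metric has the form $d\sigma^2+g_\sigma$. Hence $s=|\sigma|$ there, $C(\Sigma)\geq2\delta$, and $T_\delta(\Sigma)=\{|\sigma|<\delta\}$.

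We first bound the moments at all points. On the tube, $\Delta f(\sigma)=f''-V_\sigma f'$ and
$$|V_\sigma|\leq|P'|+|Z'|\leq b:=(1+\gamma+\gamma\delta)\,a.$$
The $C^2$ function $f(\sigma)=b^{-1}\int_{|\sigma|}^\delta(e^{br}-1)\,dr$ vanishes on the boundary and satisfies $\Delta f\leq f''+b|f'|=-1$. By the maximum principle, $w_1\leq e^{b\delta}/b^2$. As $b^2\geq k$, \eqref{recursion} gives
\begin{equation}\label{supbound}
\sup w_j\leq j!\,(\sup w_1)^j\leq e^{jb\delta},\qquad1\leq j\leq k.
\end{equation}

Next let $R_1=(-\delta,\delta)\times(y_0,Y)$. On $R_1$ we have $Z-\gamma ay\leq\gamma+\frac32a\delta-2a\delta\leq-\gamma$, so $V=U(y)+P(\sigma)$. Choose $x\in\Sigma$ with $y(x)=y_1:=Y-y_0$. Until it leaves $R_1$, the process $(\sigma,y)(X_t)$ has the law of a pair of independent diffusions $(\sigma_t,y_t)$, started at $(0,y_1)$, with generators
$$\frac{d^2}{d\sigma^2}-(\rho+\gamma)\sigma\frac d{d\sigma}\qquad\text{and}\qquad\mathcal A=\frac{d^2}{dy^2}-v\frac d{dy}.$$
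Let $\tau'$ be the exit time of $\sigma_t$ from $(-\delta,\delta)$, and let $\zeta$ be the exit time of $y_t$ from $(y_0,Y)$. These times are independent. The pair leaves $R_1$ at time $\min\{\tau',\zeta\}$, and the particle is then still in the tube only if $\zeta<\tau'$. The strong Markov property, Minkowski's inequality and \eqref{supbound} give
\begin{equation}\label{Minkowski}
w_j(x)^{1/j}\leq\big(\EE[(\tau')^j]\big)^{1/j}+\big(e^{jb\delta}\,\PP(\zeta<\tau')\big)^{1/j}.
\end{equation}

Let $\mu'=\mu(\rho+\gamma,\delta)$ and $\kappa=(1-\gamma)\mu'$. Below, $K_1,K_2,K_3$ are constants depending only on $\rho,\delta,k,\gamma$. We have $\PP(\tau'>t)\leq K_1e^{-\mu't}$ for all $t\geq0$, so by independence
$$\PP(\zeta<\tau')\leq\PP(y_\zeta=Y)+K_1\,\EE\big[e^{-\mu'\zeta};\,y_\zeta=y_0\big].$$
Since $\mathcal Ae^{ay}=a(a-v)e^{ay}\leq0$, optional stopping gives $\PP(y_\zeta=Y)\leq e^{-ay_0}$. For the second term, note that $v\geq a$ and $v'/v^2\leq|\rho|/a^2+1/N_2$ on $[0,Y]$. Hence
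$$\mathcal Ae^{-\kappa J}=\Big(\kappa+\frac{\kappa^2+\kappa v'}{v^2}\Big)e^{-\kappa J}\leq\mu'e^{-\kappa J}.$$
So $e^{-\mu't-\kappa J(y_t)}$, stopped at $\zeta$, is a positive supermartingale, and
$$\EE\big[e^{-\mu'\zeta};\,y_\zeta=y_0\big]\leq e^{-\kappa(J(y_1)-J(y_0))}.$$
By \eqref{choiceY}, $J(y_1)-J(y_0)\geq J(Y)-2y_0/a\geq\min\{t_*,n\}-2$. Therefore
$$e^{jb\delta}\,\PP(\zeta<\tau')\leq e^{jb\delta}\big(e^{-ay_0}+K_2e^{-\kappa n}+K_2e^{-\kappa t_*}\big)=K_2e^{jb\delta-\kappa t_*}+o(1).$$
In the last step we used $jb\delta\leq3ka\delta\leq ay_0/2$ and $a/n=o(1)$. We insert this in \eqref{Minkowski} and use the inequality $(r_1+r_2)^j\leq(1+\gamma)^jr_1^j+(1+1/\gamma)^jr_2^j$ for $r_1,r_2\geq0$. The result is
\begin{equation}\label{final}
w_j(x)\leq(1+\gamma)^j\,\EE[(\tau')^j]+K_3e^{jb\delta-\kappa t_*}+o(1).
\end{equation}

It remains to choose the constants. The number $\EE[(\tau')^j]$ is the value $u_j(0)$ in \eqref{hierarchy} for the parameter $\rho+\gamma$, and both $u_j(0)$ and $\mu$ depend continuously on $\rho$. Moreover,
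$$\frac b{2\sqrt\lambda}=\frac{1+\gamma+\gamma\delta}{(1-17\sqrt\gamma)^{1/2}},\qquad\frac{4N_2}{a^2}=(1-\gamma)(1-17\sqrt\gamma)\,\frac{n-6}\lambda.$$
We fix $\gamma$ so small that $(1+\gamma)^j\EE[(\tau')^j]\leq u_j(0)+\eps/2$ for $j\leq k$, and
$$\kappa\geq(1-\eps)\mu,\qquad b\leq(1+\eps/2)\,2\sqrt\lambda,\qquad(1-\gamma)(1-17\sqrt\gamma)>1-\eps.$$
We then take $C_0$ so large that all the preceding estimates hold, $t_*\geq t_\rho((1-\eps)n/\lambda)$, $K_3\leq e^{\eps\delta\sqrt\lambda}$, and the term $o(1)$ in \eqref{final} is at most $\eps/2$. Now \eqref{final} gives \eqref{upper}. \qed

\subsection{Proof of Corollary \ref{corthreshold}}
Write $\lambda=\lambda^{(n)}$. In all three cases $\lambda\to\infty$ and $\lambda/n^2\to0$. So, for each fixed $\eps$, both theorems apply when $n$ is large. For fixed $\vartheta>0$, the definitions of $t_\rho$ and $\Lambda_k$ give
\begin{equation}\label{ratio}
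\lim_{n\to\infty}\frac{\mu\,t_\rho(\vartheta n/\lambda)}{2k\delta\sqrt\lambda}=
\begin{cases}
c^{-1/2}&\text{if }\rho>0,\\
\vartheta\,c^{-3/2}&\text{if }\rho=0,\\
0&\text{if }\rho<0\text{ and }\vartheta<c,\\
\infty&\text{if }\rho<0\text{ and }\vartheta\geq c.
\end{cases}
\end{equation}
If $c<1$ and $\eps$ is small, the exponential in \eqref{upper} with $j=k$ tends to zero. Hence $\limsup\mathcal W_k\leq u_k(0)+\eps$, while $\mathcal W_k\geq u_k(0)$ by Lemma \ref{lemcomparison}. This proves i). If $c>1$ and $\eps$ is small, the exponents in \eqref{lower} and \eqref{upper} tend to $+\infty$. To obtain ii), take logarithms, use \eqref{ratio} with $\vartheta=1\pm\eps$, and let $\eps\to0$. \qed

\subsection{Proof of Corollary \ref{corconsequences}}
For i), take $\rho=-K$ and $\lambda=n$. If $K<4$, then $t_\rho(1+\eps)$ is finite for small $\eps$, and \eqref{lower} gives the lower bound. If $K>4$, then $t_\rho(1-\eps)=\infty$ for small $\eps$, and Theorem \ref{thmexamples} gives examples with $w_1(x)\leq u_1(0)+\eps$.

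For ii), take $\rho=0$ and $\lambda=c\,\Lambda_k(n)$, where $(k/(k+1))^{2/3}<c<1$. Then $\lambda/\Lambda_j(n)$ is a constant, which is smaller than $1$ for $j\leq k$ and larger than $1$ for $j=k+1$. Apply Theorem \ref{thmexamples} with $\eps=\eps_n$ tending to zero sufficiently slowly. By \eqref{upper}, \eqref{ratio} and \eqref{survival}, $w_j(x_n)\to u_j(0)$ for $j\leq k$. Theorem \ref{thmlower}, applied to the same manifolds with a small fixed $\eps$, gives the concentration of volume and $w_{k+1}(x_n)\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem{AB} D. Aldous, M. Brown, {\em Inequalities for rare events in time-reversible Markov chains I.} In: Stochastic Inequalities, IMS Lecture Notes Monogr. Ser. \textbf{22} (1992), 1--16.

\bibitem{BMW} R. Ba\~nuelos, P. Mariano, J. Wang, {\em Bounds for exit times of Brownian motion and the first Dirichlet eigenvalue for the Laplacian.} Trans. Amer. Math. Soc. \textbf{376} (2023), 5409--5432.

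\bibitem{BGP} G. P. Bessa, V. Gimeno i Garcia, V. Palmer, {\em Concentration of mean exit times.} arXiv:2504.21599 (2025).

\bibitem{Br} R. Brooks, {\em A relation between growth and the spectrum of the Laplacian.} Math. Z. \textbf{178} (1981), 501--508.

\bibitem{CC} J. Cheeger, T. H. Colding, {\em On the structure of spaces with Ricci curvature bounded below. III.} J. Differential Geom. \textbf{54} (2000), 37--74.

\bibitem{GP} V. Gimeno i Garcia, V. Palmer, {\em Measure concentration around minimal hypersurfaces.} arXiv:2610.05056 (2026).

\bibitem{GT} V. Gimeno i Garcia, M. Torres-Valverde, {\em Minimal tubes of the sphere as the dimension grows: volume and explosion of the mean exit time.} arXiv:2610.08222 (2026).

\bibitem{Gray} A. Gray, {\em Tubes,} second ed. Progress in Mathematics \textbf{221}, Birkh\"auser, Basel (2004).

\bibitem{GM} M. Gromov, V. D. Milman, {\em A topological application of the isoperimetric inequality.} Amer. J. Math. \textbf{105} (1983), 843--854.

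\bibitem{LX} J. Li, X. Xu, {\em Differential Harnack inequalities on Riemannian manifolds I: linear heat equation.} Adv. Math. \textbf{226} (2011), 4456--4491.

\bibitem{LY} P. Li, S.-T. Yau, {\em On the parabolic kernel of the Schr\"odinger operator.} Acta Math. \textbf{156} (1986), 153--201.

\bibitem{Lo} J. Lott, {\em Some geometric properties of the Bakry--\'Emery--Ricci tensor.} Comment. Math. Helv. \textbf{78} (2003), 865--883.

\bibitem{MS} V. D. Milman, G. Schechtman, {\em Asymptotic Theory of Finite Dimensional Normed Spaces.} Lecture Notes in Mathematics \textbf{1200}, Springer, Berlin (1986).

\bibitem{Qi} B. Qian, {\em Remarks on differential Harnack inequalities.} J. Math. Anal. Appl. \textbf{409} (2014), 556--566.

\bibitem{Sa} J. Salez, {\em Cutoff for non-negatively curved diffusions.} arXiv:2501.01304 (2025).

\bibitem{Th} J. Thompson, {\em Brownian motion and the distance to a submanifold.} Potential Anal. \textbf{45} (2016), 485--508.

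\bibitem{Vo} H. Vogt, {\em $L_\infty$-estimates for the torsion function and $L_\infty$-growth of semigroups satisfying Gaussian bounds.} Potential Anal. \textbf{51} (2019), 37--47.

\end{thebibliography}
\end{document}
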